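# Ordinal Potentials in Network Cournot Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cournot competition provides the two opening examples in the theory of potential games. A market with a linear price has an exact potential. A market whose firms share one constant marginal cost has an ordinal potential on positive quantities, whatever the price. Abolhassani et al. extended the first example to networks of firms and markets, and asserted that nonlinear prices admit no potential. For exact potentials this is easy to check. We ask which individual games have an *ordinal* potential, or merely have no cycle of profitable deviations. Prices are decreasing, concave and real analytic, and costs are smooth and convex.

First, consider a connected network with at least two markets in which a first unit is profitable on every edge. We prove that either every shared market has a linear price, so that an exact potential exists, or two firms can cycle in six strictly profitable moves.

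Second, consider a single market with at least four firms, all active at equilibrium. Suppose that marginal costs are constant, or that the price is polynomial and the costs are quadratic. Then exactly three families have no cycle near the equilibrium. Two are the classical ones. The third has a quadratic price and identical quadratic costs, with one degenerate case removed. For general analytic costs, under two nondegeneracy conditions, there is no cycle near the equilibrium exactly when there is a local ordinal potential of the form $K(\sum_j q_j)+\sum_j H_j(q_j)$. Single markets with two or three firms remain unclassified.

## 1 Introduction

This paper studies when the incentives of quantity-setting firms can be described by one function. In *Network Cournot Competition*, a bipartite graph records which firms may supply which markets. Each market has a price that falls with its total supply, and each firm has a cost that may couple its markets.

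An *exact potential* changes by the amount that a deviating firm gains. An *ordinal potential* only has to change in the same direction. Either one prevents the firms from returning to a previous state through profitable deviations. Monderer and Shapley [11] introduced both notions with Cournot examples. A linear price gives an exact potential. If the price $P$ is arbitrary and all firms have constant marginal cost $\gamma$, then $q_1\cdots q_n\,(P(\sum_j q_j)-\gamma)$ is an ordinal potential on positive quantities.

Abolhassani, Bateni, Hajiaghayi, Mahini and Sawant [1] construct a potential for networks with linear prices. They treat the ordinal and exact definitions as equivalent, and state without proof that no potential exists for nonlinear prices. The second example above shows that the definitions differ. We therefore ask: *for which Cournot games do they differ?*

### 1.1 Example

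Three scenarios with two firms $A$ and $B$ show what can happen. Appendix A contains the computations.

**Scenario 1.** There is one market with price $400-Q^2$, where $Q=q_A+q_B$, and producing $q$ costs $20q^2$. This game is in neither classical family. Nevertheless,
$$(20+Q)^2(20-q_A)(20-q_B)$$
is an ordinal potential for quantities below $20$, and a small modification works for all quantities.

**Scenario 2.** Change the price to $810-Q^2$ and the cost to $9q^2$. Now every move in the following cycle is strictly profitable:
$$(9,1)\to(16,1)\to(16,9)\to(1,9)\to(1,16)\to(9,16)\to(9,1).$$

**Scenario 3.** Return to Scenario 1 and give $A$ a captive market, where it sells $s$ units at price $100-s$ and at no cost. The new market is independent of the old one, so best responses in the old market do not change. Yet the potential disappears. The profiles $(q_A,s;q_B)$ have the cycle
$$(13,35;0)\to(13,35;4)\to(1,0;4)\to(1,0;8)\to(8,5;8)\to(8,5;0)\to(13,35;0).$$

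### 1.2 Related Work

Slade [13] showed that exact potentials in a homogeneous-good oligopoly correspond to linear demand. Bimpikis et al. [3] study how the network shapes the equilibrium. Hajiaghayi and Mahdavi [8] determine the complexity of equilibrium computation for polynomial prices and quadratic costs.

Ordinal potentials are less well understood. Voorneveld and Norde [14] characterize them abstractly through weak improvement cycles and an order condition; see also [2] for analytic conditions. The closest work to ours is by Ewerhart [5], who uses small improvement cycles to derive necessary conditions on the cross-derivatives of a smooth game. At an interior equilibrium, these amount to a local version of the condition for a weighted potential. Every oligopoly in our classification satisfies that local condition, by equation (4) below, so the classification needs higher-order obstructions.

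Harks, Klimm and Möhring [9] characterize the classes of cost functions for which *all* weighted congestion games have no improvement cycle. Our results concern each game separately, so we cannot choose costs or a network to suit a counterexample.

Best responses behave differently from general improvements. Kukushkin [10] and Dubey et al. [4] obtain best-response acyclicity and pseudo-potentials for broad classes of aggregative games. Ghosh [6] proves convergence of continuous best-response dynamics in several Cournot models.

### 1.3 Results and techniques

Throughout, prices are smooth, decreasing and concave, and costs are smooth and convex. As in [1], a linear price may have a constant term. The table summarizes the results; the theorems give the full hypotheses.

| Setting | Prices | Costs | Games without improvement cycles |
|---|---|---|---|
| Connected, at least two markets | Analytic | Convex | Linear prices in all shared markets |
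| One market, at least four firms, near equilibrium | Analytic | Analytic, nondegenerate | Games with a separable potential |
| Same | Analytic | Linear | The two classical families |
| Same | Polynomial | Quadratic | Those two and one more |

#### Networks

A market is *shared* if at least two firms can supply it. An edge is *viable* if the price exceeds the marginal cost on that edge when nothing is produced.

**Theorem 1.** *Consider a connected network with at least two markets, real analytic prices and viable edges. The following are equivalent.*

1. *Every shared market has a linear price.*
2. *The game has an exact potential.*
3. *The game has an ordinal potential.*
4. *The game has no improvement cycle.*
5. *No two firms have an improvement cycle of length six in which all quantities are positive.*

A firm with a second market can shift profit from one of its moves to another. This turns the absence of cycles into a functional equation. We show that the equation is incompatible with a nonlinear concave price at the point where two rivals supply equal amounts.

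#### Cournot oligopoly with general costs

Now consider one market with an equilibrium $q^*$ whose coordinates are all positive. The game is *locally acyclic* if some neighborhood of $q^*$ contains no improvement cycle.

Let $-r_j(Q)$ be the slope of firm $j$'s best response at the point where the resulting total supply is $Q$. Call the game *resonant* if, for some $j\ne k$, the function $\arccos\sqrt{r_j(Q)r_k(Q)}$ is constant near the equilibrium supply and equals a rational multiple of $\pi$.

**Theorem 2.** *Consider an oligopoly with $n\ge4$ firms, real analytic price and costs, and a positive equilibrium $q^*$. Assume that it is not resonant and that no best response has slope $-1/2$ at $q^*$. Then it is locally acyclic if and only if it has, near $q^*$, an ordinal potential*
$$K(q_1+\dots+q_n)+\sum_j H_j(q_j)$$
*with $K$ and all $H_j$ analytic.*

The proof studies the *reflections* that send a firm's quantity to the other quantity with the same profit. Without cycles, the reflections of any three firms preserve a common formal power series. Varying the output of a fourth firm forces the series to separate.

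#### Classification for Cournot oligopoly

For the standard cost models we solve the resulting equations. Neither nondegeneracy condition is assumed here.

**Theorem 3.** *Consider an oligopoly with $n\ge4$ firms, costs $c_j(x)=\gamma_jx+\sigma_jx^2/2$ with $\sigma_j\ge0$, and a positive equilibrium $q^*$. Assume either that the price $P$ is a polynomial, or that $P$ is real analytic and all $\sigma_j=0$. Then the game is locally acyclic if and only if one of the following holds.*

- *(i) $P$ is linear.*
- *(ii) All firms have the same constant marginal cost.*
- *(iii) $P$ is quadratic, all firms have the same cost, and $q_j^*P''+\sigma_j\ne0$.*

*In each case the game has an ordinal potential near $q^*$.*

In particular, take an analytic price and at least four active firms with constant marginal costs. Then the two examples of Monderer and Shapley are the only games with an ordinal potential on positive quantities.

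We do not classify single markets with two or three firms. Section 5 shows that the list in Theorem 3 is incomplete for two firms.

## 2 Notations

Firm $j$ supplies $q_{ij}\ge0$ to each adjacent market $i$. With $D_i=\sum_jq_{ij}$, its profit is
$$\pi_j=\sum_i P_i(D_i)\,q_{ij}-c_j\big((q_{ij})_i\big).$$
Each $P_i$ is smooth and concave on $[0,\infty)$, with $P_i'<0$ on $(0,\infty)$. Analyticity refers to $(0,\infty)$. Each $c_j$ is smooth and convex.

An *improvement* is a change of one firm's strategy that strictly raises its profit. An *improvement cycle* is a nonempty finite sequence of improvements that returns to its start.

A function $\Phi$ is an *exact potential* if every unilateral change by any firm $j$ changes $\Phi$ and $\pi_j$ equally. It is an *ordinal potential* if the two changes always have the same sign. No regularity of $\Phi$ is assumed.

## 3 Cournot networks and improvement cycles

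We first derive a differential equation that is used in all three theorems. We then apply it to networks.

### 3.1 Reflections

Let a firm vary its quantity $x>0$ in one market. Write $y$ for the competing supply and $Q=x+y$. Up to terms independent of $x$, its profit and marginal profit are
$$u(x,y)=xP(x+y)-c(x),\qquad g(x,Q)=P(Q)+xP'(Q)-c'(x).$$
Subscripts on $u$ refer to the coordinates $(x,y)$, and subscripts on $g$ refer to $(x,Q)$. We have
$$g_x=P'-c''<0,\qquad g_Q=P'+xP''<0,\qquad g_Q-g_x=xP''+c''.$$
The best-response curve $\mathcal C=\{g=0\}$ can therefore be parametrized by any of $x$, $y$ and $Q$. Along it,
$$\frac{dx}{dy}=-r,\qquad r=\frac{g_Q}{g_x+g_Q}\in(0,1).$$

The quotient $(u(x,y)-u(x',y))/(x-x')$ extends smoothly to $x=x'$. Since $u_{xx}<0$, setting it to zero defines a smooth map $x'=\rho(x,y)$ near $\mathcal C$. This is the firm's *reflection*. It is an involution that preserves $u$ and fixes $\mathcal C$, and $\rho_x=-1$ on $\mathcal C$. It is analytic when $P$ and $c$ are.

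Call a pair $(K,H)$ *adapted* to the firm if $K(x+y)+H(x)$ is invariant under $\rho$. We allow smooth functions or formal power series at a point of $\mathcal C$. A pair remains adapted if we scale it, add constants, or add $(\lambda Q,-\lambda x)$. We call these changes *trivial*.

**Lemma 1.** *If $(K,H)$ is adapted, then on $\mathcal C$ we have $H'(x)=-K'(Q)$, and $w=K''/g_Q$ satisfies*
$$(xP''+c'')\,\frac{dw}{dy}=P''w. \tag{1}$$
*Moreover, $v=K(x+y)+H(x)$ satisfies $v_{xx}=w\,u_{xx}$ on $\mathcal C$.*

*Proof.* Invariance gives $(v_x\circ\rho)\rho_x=v_x$, so $v_x$ vanishes on $\mathcal C$. Hence
$$K'(Q)+H'(x)=W(x,Q)\,g(x,Q)$$
for some $W$. Differentiating once shows that $W=w$ and $v_{xx}=wu_{xx}$ on $\mathcal C$.

We also have $(u_x\circ\rho)\rho_x=u_x$, so $W=v_x/u_x$ is invariant. Its derivative at fixed $y$ therefore vanishes on $\mathcal C$. That is, $W_x+W_Q=0$ there, and $dw=W_Q(dQ-dx)=W_Q\,dy$.

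Apply $\partial_x\partial_Q$ to the displayed identity and restrict to $\mathcal C$. This gives $W_xg_Q+W_Qg_x+WP''=0$, which is (1). ∎

### 3.2 Cycles of length six

Suppose firms $j$ and $k$ share market $i$, the edge $(i,j)$ is viable, and $k$ has another market. Let $x=q_{ij}$ and $y=q_{ik}$, and let $s$ be the quantity of $k$ in its other market.

Freeze all remaining quantities at small positive values, and absorb the frozen supply of market $i$ into its price $P$. Firm $j$ then compares quantities by $u(x,y)$, and viability gives $P(0)>c'(0)$. The profit of firm $k$ is
$$yP(x+y)+\psi(y,s),$$
where $\psi$ is smooth and strictly concave in $s$.

Let $\bar y$ solve $P(\bar y)=c'(0)$. On $(0,\bar y)$, the best response $x=b(y)$ of firm $j$ is positive and decreases to zero.

**Lemma 2.** *Suppose that $j$ and $k$ have no improvement cycle of length six with positive quantities. Then near every point $(x_0,y_0)$ of $\mathcal C$ with $0<y_0<\bar y$, firm $j$ has an adapted pair with $K(Q)=QP(Q)$.*

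*Proof.* The $y$-derivative of the quotient in Section 3.1 equals $g_Q<0$ on $\mathcal C$. So for $x,x'$ near $x_0$, the quotient vanishes at a unique $y=Y(x,x')$ near $y_0$. The function $Y$ is smooth and symmetric. When $x\ne x'$, an arbitrarily small change of $y$ breaks firm $j$'s tie in either direction.

Define the antisymmetric function
$$\Delta(x,x')=Y\cdot\big(P(x+Y)-P(x'+Y)\big),\qquad Y=Y(x,x').$$
We claim that for all $x_1,x_2,x_3$ close to $x_0$,
$$\Delta(x_1,x_2)+\Delta(x_2,x_3)+\Delta(x_3,x_1)=0. \tag{2}$$

If (2) fails, the three points are distinct, and we may order them so that the sum is positive. Read indices modulo three. Choose $y_t$ close to $Y(x_t,x_{t+1})$ so that $j$ strictly prefers $x_{t+1}$ to $x_t$ against $y_t$. Consider the moves
$$(x_t,y_t,s_t)\to(x_{t+1},y_t,s_t)\to(x_{t+1},y_{t+1},s_{t+1}),\qquad t=1,2,3.$$
The three moves of $j$ are improvements. In the sum of the three gains of $k$, the terms involving $\psi$ cancel. What remains is
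$$\sum_t y_t\big(P(x_t+y_t)-P(x_{t+1}+y_t)\big),$$
which is positive when each $y_t$ is close enough to $Y(x_t,x_{t+1})$.

Fix in advance $s_0>0$ with $\psi_s(y_0,s_0)\ne0$. For every $y$ near $y_0$, the values of $\psi(y,s)$ with $s$ near $s_0$ cover a fixed interval around $\psi(y_0,s_0)$. If the $x_t$ are close enough to $x_0$, we can therefore choose the $s_t$ to make the three gains of $k$ equal. All six moves are then improvements, a contradiction.

By (2), $\Delta(x,x')=\Delta(x,x_0)-\Delta(x',x_0)$. Thus $yP(x+y)-\Delta(x,x_0)$ is invariant under $\rho$. Adding $u$ shows that $QP(Q)-c(x)-\Delta(x,x_0)$ is invariant. ∎

**Lemma 3.** *Under the hypothesis of Lemma 2, $P''(y+b(y))=0$ for all $y\in(0,\bar y)$.*

*Proof.* Write $x=b(y)$ and use a dot for $d/dy$. For $K=QP(Q)$, Lemma 1 gives
$$w=2+(y-x)\nu,\qquad c''\dot w=P''\,(w-x\dot w),\qquad\text{where } \nu=\frac{P''}{P'+xP''}. \tag{3}$$
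Note that $0\le x\nu<1$.

There is a unique $y_*$ with $b(y_*)=y_*$. At this point $w=2$ and $x\dot w=(1+r)x\nu<2$. Let $I\subseteq(0,\bar y)$ be the maximal open interval around $y_*$ on which $w-x\dot w>0$.

Suppose that $\dot w>0$ on a subinterval of $I$. There the second equation in (3) has a nonnegative left side and a nonpositive right side. This forces $P''=0$, and hence $w\equiv2$, on that subinterval, which is a contradiction. So $w$ is nonincreasing on $I$.

The first equation in (3) shows that $w\le2$ to the left of $y_*$ and $w\ge2$ to its right. Hence $w\equiv2$ on $I$. Then $w-x\dot w\equiv2$ on $I$, so maximality gives $I=(0,\bar y)$. Finally, $(y-x)\nu\equiv0$ gives $\nu\equiv0$. ∎

*Proof of Theorem 1.* Suppose each shared market has price $\alpha_i-\beta_iD_i$. Then, as in [1], differentiation shows that
$$\sum_{i\text{ shared}}\Big(\alpha_iD_i-\frac{\beta_i}{2}D_i^2-\frac{\beta_i}{2}\sum_jq_{ij}^2\Big)+\sum_{i\text{ not shared}}D_iP_i(D_i)-\sum_jc_j$$
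is an exact potential. The implications $2\Rightarrow3\Rightarrow4\Rightarrow5$ are immediate.

Assume statement 5 and take a shared market $i$. The network is connected and has another market, so some firm $k$ of market $i$ serves a second market. Let $j$ be any other firm of market $i$. By Lemma 3, $P_i''$ vanishes on an interval. By analyticity, $P_i$ is linear. ∎

Only the last step uses analyticity. For smooth prices, Lemma 3 still gives linearity along the whole best-response curve. Since the cycles are strict, they also persist on every sufficiently fine grid of quantities.

The length six is optimal whenever any two firms share at most one market. After merging consecutive moves of the same firm, a shorter cycle would consist of four alternating moves of two firms. Their total gains are the integrals of $P'+xP''$ and $P'+yP''$ over one rectangle with opposite orientations, or zero if they share no market. They cannot both be positive.

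## 4 Finding the potential for Cournot oligopoly with general cost and price functions

In this section there is one market with $n\ge4$ firms, analytic price and costs, and a positive equilibrium with total supply $Q^*$.

Write firm $j$'s best-response curve as $x=X_j(Q)$, its marginal profit as $g_j$, and its reflection as $\rho_j$. Put $\theta_{jk}=\arccos\sqrt{r_jr_k}$. Call $\bar Q$ *generic* if $\theta_{jk}(\bar Q)/\pi$ is irrational for all $j\ne k$. In a nonresonant game, all but countably many $\bar Q$ near $Q^*$ are generic.

### 4.1 Three firms

Select three firms, say $1,2,3$, and freeze the total output of the others at $z$. The point $q_j=X_j(\bar Q)$ is an equilibrium of this subgame when
$$z=\bar Q-\sum_{j\le3}X_j(\bar Q).$$
Since $X_j'<0$, this is an analytic change of parameter between $z$ and $\bar Q$.

Put $\xi_j=q_j-X_j(\bar Q)$, let $e_j$ be the coordinate vectors, and define an inner product by
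$$\|\xi\|^2=(\xi_1+\xi_2+\xi_3)^2+\sum_{j\le3}\big(1/r_j(\bar Q)-1\big)\xi_j^2.$$
With $B_j=-\partial_Qg_j>0$ evaluated at $\xi=0$, we have
$$g_j=-B_j\langle e_j,\xi\rangle+O(\|\xi\|^2). \tag{4}$$

The linear part $L_j$ of $\rho_j$ is therefore the orthogonal reflection along $e_j$. The angle between $e_j$ and $e_k$ is $\theta_{jk}$, so $L_jL_k$ is a rotation by $2\theta_{jk}$. For generic $\bar Q$, the closure of the group generated by the $L_j$ contains all rotations about two different axes. It is thus the full orthogonal group $O(3)$.

**Lemma 4.** *Suppose that $\bar Q$ is generic and the subgame has no improvement cycle near $\xi=0$. Let $m\ge3$, and let $\Phi=\|\xi\|^2+O(\|\xi\|^3)$ be a polynomial with $\Phi\circ\rho_j-\Phi=O(\|\xi\|^m)$ for $j=1,2,3$. Then adding a suitable homogeneous polynomial of degree $m$ to $\Phi$ reduces all three errors to $O(\|\xi\|^{m+1})$.*

### 4.2 Separating the variables

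Lemma 4 produces an invariant power series for each generic $z$. Comparing different values of $z$ gives the next lemma. Both lemmas are proved in Appendix B.

**Lemma 5.** *Suppose that the game is locally acyclic and nonresonant, and that $\bar Q$ is generic and sufficiently close to $Q^*$. For any three firms there are formal series $K$ at $\bar Q$ and $H_j$ at $X_j(\bar Q)$ such that $K''(\bar Q)\ne0$ and $(K,H_j)$ is adapted to each of these firms $j$.*

*Proof of Theorem 2.* An ordinal potential excludes cycles, so assume local acyclicity.

The condition $r_j\ne1/2$ is equivalent to $X_jP''+c_j''\ne0$. Hence (1) is a regular linear equation for every firm on a small interval $J$ around $Q^*$. Let $w_j$ be its solution with $w_j\,\partial_Qg_j=-1$ at $Q^*$. This solution is positive and analytic on $J$.

Apply Lemma 5 at a generic $\bar Q\in J$. Formal solutions of (1) are unique up to scale. So, by Lemma 1, the functions $w_j\,\partial_Qg_j$ of any three firms are proportional. By their normalization, all $n$ of them are equal.

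Choose $K$ on $J$ with this common function as its second derivative. Define $H_j$ by $H_j'(X_j(Q))=-K'(Q)$. At $\bar Q$, the Taylor series of $(K,H_j)$ differs from a pair in Lemma 5 only by trivial changes, so it is adapted. By analytic continuation along $J$, the pair is adapted at $Q^*$.

Since $w_j>0$, Lemma 1 shows that $K(Q)+H_j(q_j)$ is strictly concave in $q_j$ near $q^*$. It has the same maximizer and the same reflection as $\pi_j$. The two functions thus rank any two nearby quantities alike: reflect one of them, if necessary, so that both lie on the same side of the maximizer. ∎

## 5 Classification for Cournot Oligopoly

We now work under the hypotheses of Theorem 3, so that
$$X_j(Q)=\frac{P(Q)-\gamma_j}{\sigma_j-P'(Q)}.$$
The first lemma produces the potentials. The other three exclude all remaining games and are proved in Appendix B.

**Lemma 6.** *Suppose that $\sigma_j=0$ or that $P$ is quadratic. Put $\kappa_j=0$ in the first case and $\kappa_j=-\sigma_j/P''$ in the second, and let*
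$$T_j(Q)=P(Q)-\gamma_j-\sigma_jQ+\kappa_j\big(P'(0)-\sigma_j\big).$$
*Then $\pi_j-(q_j-\kappa_j)T_j(Q)$ depends only on the competing supply $y=Q-q_j$.*

*Proof.* Expanding shows that the difference is $-\sigma_jy^2/2+\kappa_j(P'(0)-\sigma_j)y+\kappa_jT_j(0)$. ∎

**Lemma 7.** *If $P$ is not linear, then the game is nonresonant, and no function $X_jP''+\sigma_j$ vanishes identically.*

**Lemma 8.** *Let $P$ be a polynomial of degree $d\ge3$. Suppose that firm $j$ has a formal adapted pair at a point where $K''\ne0$ and $X_jP''+\sigma_j\ne0$. Then $\sigma_j=0$.*

**Lemma 9.** *If $P$ is quadratic, all costs are equal, and $q_j^*P''+\sigma_j=0$, then every neighborhood of $q^*$ contains an improvement cycle.*

*Proof of Theorem 3.* Whenever Lemma 6 applies, $T_j'<0$, and along the best-response curve
$$X_j-\kappa_j=-T_j/T_j',\qquad X_jP''+\sigma_j=(X_j-\kappa_j)P''. \tag{5}$$

In case (i) there is an exact potential. In cases (ii) and (iii), all firms have the same $T$ and $\kappa$, and $q_j^*\ne\kappa$. By (5), $(q_j-\kappa)T(Q)>0$ near $q^*$. Lemma 6 then shows that
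$$\log|T(Q)|+\sum_j\log|q_j-\kappa|$$
is an ordinal potential there.

Conversely, suppose that the game is locally acyclic and $P$ is not linear. By Lemma 7 we can apply Lemma 5 at a generic $\bar Q$ where all $X_jP''+\sigma_j$ are nonzero. By Lemma 8 and the hypothesis of the theorem, either all $\sigma_j=0$ or $P$ is quadratic. So Lemma 6 applies to every firm.

By (5), the pair $(\log|T_j|,\log|x-\kappa_j|)$ is defined at $\bar Q$, and by Lemma 6 it is adapted. Its first member is not linear, since $T_j$ is either quadratic, or positive, concave and strictly decreasing near $\bar Q$. Lemmas 1 and 5 and uniqueness in (1) now give, for any two firms,
$$(T_j'/T_j)'=\lambda\,(T_k'/T_k)'\qquad\text{for some }\lambda\ne0.$$
This identity continues meromorphically to $(0,\infty)$, and to $\mathbb C$ when $P$ is quadratic. Comparing poles shows that $T_j$ and $T_k$ have the same zeros there.

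If all $\sigma_j=0$, then $T_j=P-\gamma_j$ has a zero in $(0,\infty)$. Hence $\gamma_j=\gamma_k$, which is case (ii).

If $P$ is quadratic, then $T_j$ and $T_k$ are quadratics with the same zeros and the same leading coefficient, so they are equal. Their linear coefficients give $\sigma_j=\sigma_k$, and their constant terms then give $\gamma_j=\gamma_k$. Lemma 9 supplies the last condition in (iii). ∎

**Remark.** Theorem 3 fails for two firms. Take $P=a-Q^2$ with $a>21$, and costs $c_1(x)=3x^2$ and $c_2(y)=0$. The equilibrium has $x>1$ and $y>2$. Expanding shows that
$$(y-2)\pi_1-(x-1)\pi_2=f_1(x)-f_2(y)$$
for some polynomials $f_1,f_2$. Hence $(y-2)\pi_1+f_2(y)$ is an ordinal potential on $\{x>1,\ y>2\}$, although the costs differ.

## A Example

**Scenario 1.** A firm producing $x$ against $y$ earns $(20-x)(20+Q)^2-20(20+y)^2$, which gives the stated potential.

For a potential on all quantities, take $2\log(20+Q)+\sum_jH(q_j)$. Here $H(x)=\log(20-x)$ for $x\le15$, and $H$ continues linearly with slope $-1/5$. As functions of a firm's own quantity, profit and potential rank $[0,15]$ alike. Both are smallest on this interval at $15$, and both decrease strictly beyond $15$. This works for any number of firms.

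**Scenario 2.** The mover's profit changes as $5661\to6032$, $512\to936$ and $656\to701$. These three changes then repeat with the roles exchanged.

**Scenario 3.** The profit of $B$ at its three moves changes as $0\to124$, $1180\to1272$ and $-128\to0$. The profit of $A$ changes as $338\to355$, $299\to347$ and $1883\to1898$.

## B Missing proofs

### B.1 Missing proofs of Section 4

**Proof of Lemma 4.** We show that improvements can always move inward. If the correction did not exist, they could also move outward. The second step follows the classical principle that a bounded cocycle is a coboundary [7].

*Step 1: moving inward.* We claim that for all small $\varepsilon$, whenever $\|q\|=\varepsilon$ and $2\varepsilon\le\|p\|\le5\varepsilon$, an improvement path leads from $p$ to $q$ within distance $O(\varepsilon)$ of the origin.

First consider the game in which every player wants to reduce $\|\xi\|$, and take $\varepsilon=1$. Let $\mathcal R$ consist of $p$ and all points reachable from it. With each point $\xi$, the closure of $\mathcal R$ contains the segment $[\xi,L_j\xi]$. The closure is therefore invariant under $O(3)$. It contains the sphere through $p$, then the diameter parallel to $e_1$, and so the whole ball.

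Starting from $q$, make a small norm-increasing change in each of the coordinates $3,2,1$. From every point near the result, resetting coordinates $1,2,3$ to those of $q$ strictly reduces the norm at each step. One such point lies in $\mathcal R$. We obtain a path from $p$ to $q$ in which every coordinate moves.

Because every coordinate moves, its first and last values can be perturbed independently. The path thus adapts to all nearby pairs of endpoints. By (4), a move of firm $j$ from $\varepsilon\xi$ to $\varepsilon\xi'$ in the actual game gains
$$\tfrac12B_j\varepsilon^2(\|\xi\|^2-\|\xi'\|^2)+O(\varepsilon^3).$$
Compactness of the set of rescaled endpoint pairs proves the claim.

*Step 2: accumulated errors.* For a word $\omega=j_1\cdots j_t$, put $\rho_\omega=\rho_{j_1}\circ\dots\circ\rho_{j_t}$. Write
$$\Phi\circ\rho_\omega-\Phi=\phi_\omega+O(\|\xi\|^{m+1}),$$
with $\phi_\omega$ homogeneous of degree $m$. Then $\phi_{\omega j}=M_j\phi_\omega$, where $M_jf=f\circ L_j+\phi_j$.

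Since $\rho_j$ is an involution, $\phi_j\circ L_j=-\phi_j$. So each $M_j$ is an affine involution, and each $\phi_\omega$ has mean zero on the unit sphere.

The closed convex hull $\mathcal S$ of all $\phi_\omega$ is invariant under the $M_j$. If it is bounded, its centroid $f$ satisfies $f\circ L_j+\phi_j=f$ for every $j$. Then $\Phi+f$ has the required property.

*Step 3: moving outward.* Suppose that $\mathcal S$ is unbounded. Its recession cone is nonzero and closed. It is invariant under composition with each $L_j$, and hence with all of $O(3)$. Its elements have mean zero, so for each unit vector $v$ some element is positive at $v$. Thus $\sup_\omega\phi_\omega(v)=\infty$.

By compactness, there is a finite set of words such that at every unit vector one of them has $\phi_\omega>2$. For every small $\xi\ne0$, one of these words therefore satisfies
$$\Phi(\rho_\omega\xi)\ge\Phi(\xi)+\|\xi\|^m.$$

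Start at a point $q$ of small norm $\varepsilon$, and apply such words until the norm exceeds $3\varepsilon$. Since $\Phi$ increases, the norm stays above $\varepsilon/2$, so this takes finitely many steps. Each word changes the norm by $O(\varepsilon^2)$, so all points visited have norm below $4\varepsilon$.

In this finite sequence, replace each $\rho_j$ by $(1-\eta)\rho_j+\eta\,\mathrm{id}$ with $\eta>0$ small. By strict concavity, each step becomes an improvement or no move at all. The endpoint still has norm between $2\varepsilon$ and $5\varepsilon$. Step 1 leads back to $q$ and closes an improvement cycle, a contradiction. ∎

**Proof of Lemma 5.** Let $z_0$ correspond to $\bar Q$, and put $\zeta=z-z_0$. A fourth firm lets us realize every $z$ near $z_0$ within the cycle-free neighborhood.

*Step 1: an invariant series.* Start from $\|\xi\|^2$, whose coefficients are analytic in $z$. Suppose that corrections of degree below $m$ have been found, with coefficients analytic near $z_0$.

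The next correction $f$ must solve the linear system $f-f\circ L_j=\phi_j$ for $j=1,2,3$. For even $m$, add the equation $f(e_1)=0$. At every generic parameter near $z_0$, this system has exactly one solution. Existence is Lemma 4, and uniqueness holds because $O(3)$-invariant polynomials are polynomials in $\|\xi\|^2$.

Choose a square subsystem that is invertible at $z_0$. Its solution is analytic in $z$. It satisfies the remaining equations on a dense set, and hence identically.

Taking Taylor series in $\zeta$, we obtain $\Phi\in\mathbb R[[\xi,\zeta]]$ that is invariant under all three reflections. Its lowest-order part is $\|\xi\|^2$, where from now on the norm is the one at $z_0$.

*Step 2: two uniqueness statements.* Write $\partial_j$ for $\partial/\partial q_j$ at fixed $z$.

- (a) A series invariant under $\rho_1$ and $\rho_2$ is a series in $\Phi,\xi_3,\zeta$.
- (b) A series annihilated by all operators $(\partial_j\Phi)\partial_k-(\partial_k\Phi)\partial_j$ is a series in $\Phi,\zeta$.

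In (a), the lowest-order part is invariant under $L_1$ and $L_2$, and so under the orthogonal group of the plane $\xi_3=0$. It is therefore a polynomial in $\|\xi\|^2,\xi_3,\zeta$. In (b), the lowest-order part is annihilated by all infinitesimal rotations, so it is a polynomial in $\|\xi\|^2,\zeta$. In both cases, subtract the same polynomial with $\Phi$ in place of $\|\xi\|^2$ and repeat.

*Step 3: the weights separate.* By invariance, $\partial_j\Phi$ vanishes where $g_j=0$. Hence $\partial_j\Phi=-e^{\ell_j}g_j$ for some series $\ell_j$, where the sign comes from (4).

The operator $\delta=\partial_3-\partial_z$ preserves the competing supplies of firms 1 and 2. So it commutes with $\rho_1$ and $\rho_2$, and it annihilates $g_1$ and $g_2$. By (a), $\delta\Phi=F(\Phi,\xi_3,\zeta)$ for some series $F$. Applying $\partial_1$ and $\partial_2$ gives
$$\delta\ell_1=F_\Phi=\delta\ell_2.$$

Pass to the coordinates $(q_1,q_2,q_3,Q)$, in which $\delta$ is the derivative with respect to $q_3$. We have shown that $\ell_1-\ell_2$ is independent of $q_3$. The same holds with the indices permuted.

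For $j=1,2$, let $a_j(q_j,Q)$ be $\ell_j-\ell_3$ with $q_3$ set to its base value. Then $\ell_1-a_1=\ell_2-a_2$; call this series $\ell$. The series $a_3=\ell_3-\ell$ is independent of both $q_1$ and $q_2$. Therefore
$$\partial_j\Phi=-e^{\ell}\,G_j(q_j,Q),\qquad G_j=e^{a_j}g_j.$$

*Step 4: integration.* Let a prime denote $\partial_Q$. Equality of the mixed derivatives of $\Phi$ gives $G_j'-G_k'=G_k\partial_j\ell-G_j\partial_k\ell$. Hence
$$G_1(G_2'-G_3')+G_2(G_3'-G_1')+G_3(G_1'-G_2')=0. \tag{6}$$

At the base point, $G_j$ vanishes and its derivative in $q_j$ at fixed $Q$ does not. So $(G_1,G_2,G_3,Q)$ are formal coordinates, and we can write
$$G_j'=\beta_j(Q)+G_j\,\alpha_j(G_j,Q).$$
Setting two of the $G_j$ to zero in (6) shows that all $\beta_j$ equal one series $\beta$. Setting one of them to zero then shows that the $\alpha_j$ are pairwise equal, so they equal one series $\alpha(Q)$.

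Thus $G_j'=\alpha G_j+\beta$. With $N=\exp\int\alpha\,dQ$, we get $(G_j/N)'=\beta/N$. It follows that
$$G_j/N=K'(Q)+H_j'(q_j)$$
for some series $K$ and $H_j$, with $K$ independent of $j$. Also $K''(\bar Q)\ne0$, because $\partial_Qg_j\ne0$.

The $q$-gradient of $K(Q)+\sum_jH_j(q_j)$ at fixed $z$ is a multiple of that of $\Phi$. By (b), this sum is a series in $\Phi$ and $\zeta$. It is therefore invariant under each $\rho_j$. ∎

### B.2 Missing proofs of Section 5

**Proof of Lemma 7.** We have
$$r_j=\frac{P'+X_jP''}{2P'+X_jP''-\sigma_j}.$$

Suppose first that $P$ is a polynomial of degree $d\ge2$. As $Q\to\infty$, we have $X_j\sim-Q/d$. So $X_jP''+\sigma_j$ is unbounded and $r_j\to1/(d+1)$. If $\theta_{jk}$ is constant, then the rational function $r_jr_k$ is constant, and $\cos\theta_{jk}=1/(d+1)$. By Niven's theorem [12], the only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$. The game is therefore nonresonant.

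Suppose now that $P$ is analytic and all $\sigma_j=0$. Clearly $X_jP''\not\equiv0$. The function $t_j=X_jP''/P'$ is analytic on $(0,\infty)$ and is a nonnegative multiple of $P-\gamma_j$ at each point. If $r_jr_k$ equals a constant $C$ near $Q^*$, then
$$(1+t_j)(1+t_k)=C(2+t_j)(2+t_k)\qquad\text{on }(0,\infty).$$
Assume $\gamma_j\le\gamma_k$, and evaluate this identity at three points.

- Near $Q^*$ there is a point with $t_j,t_k>0$, so $C>1/4$.
- Where $P=\gamma_k$, we have $t_k=0\le t_j$, so $C<1/2$.
- Where $P=\gamma_j$, we have $t_j=0$, so $t_k=(4C-1)/(1-2C)>0$.

But $t_k\le0$ at the last point, a contradiction. ∎

**Proof of Lemma 8.** Drop the index $j$ and suppose that $\sigma>0$. We continue the adapted pair to $Q=\infty$ and examine it there.

By Lemma 1,
$$\frac1w\frac{dw}{dQ}=\frac{P''(1-X')}{XP''+\sigma},\qquad K''=w\,(P'+XP''),\qquad H'(X(Q))=-K'(Q).$$
In particular, $K$ and $H$ converge. Outside a finite set of complex values of $Q$, the rational function $X$ is finite, and $X'$, $XP''+\sigma$ and $u_{xx}|_{\mathcal C}$ are nonzero. Along any path avoiding this set, $K$, $H$ and $\rho$ continue analytically, and the invariance identity persists.

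At infinity we have
$$X=-Q/d+O(1),\qquad P'+XP''\sim P'/d,\qquad w'/w=-(d+1)/Q+O(Q^{-2}).$$
So $Q^2K''$ is holomorphic and nonzero at infinity. After trivial changes, $K'=d/Q+O(Q^{-2})$, and hence $H'=1/x+O(x^{-2})$. With $p(Q)=P(Q)-\gamma-\sigma Q$, we obtain convergent expansions
$$K=\log p(Q)+\sum_{m\ge1}\alpha_mQ^{-m},\qquad H=\log x+\sum_{m\ge1}\beta_mx^{-m}.$$

The function $u+\sigma y^2/2=xp(Q)+\sigma Q^2/2$ is invariant. Subtracting its logarithm from $K+H$ shows that
$$E=\sum_{m\ge1}\big(\alpha_mQ^{-m}+\beta_mx^{-m}\big)-\log\Big(1+\frac{\sigma Q^2}{2xp(Q)}\Big)$$
is invariant too.

Put $x=\tau y$. Then $y^{-d-1}u$ is a polynomial in $\tau$ and $1/y$. At $1/y=0$ it is a nonzero multiple of
$$h(\tau)=\tau(1+\tau)^d.$$
Along $\mathcal C$, $\tau$ tends to $\tau_0=-1/(d+1)$, which is a nondegenerate critical point of $h$. The reflection is therefore holomorphic in $(\tau,1/y)$ near $(\tau_0,0)$. At $1/y=0$ it is the local involution $\iota\ne\mathrm{id}$ that preserves $h$.

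Expand $E=\sum_{m\ge1}E_m(\tau)y^{-m}$. For $m<d-1$,
$$E_m=\alpha_m(1+\tau)^{-m}+\beta_m\tau^{-m}.$$
For $m=d-1$, there is in addition a nonzero multiple of $\tau^{-1}(1+\tau)^{2-d}$. Since $d\ge3$, the poles of this extra term have order below $d-1$, so the other two terms cannot cancel it. Thus $E_{d-1}\ne0$.

Let $F$ be the first nonzero $E_m$. It is a rational function that is invariant under $\iota$ and vanishes at infinity. Its poles lie in $\{0,-1\}$ and have order below $d$.

The monodromy group of the $d+1$ roots of $h(\tau)=t$ is transitive. A loop around $t=0$ fixes one root and permutes the other $d$ cyclically, so the group is doubly transitive. By $\iota$-invariance, $F$ agrees on two distinct branches of $h^{-1}$. It therefore agrees on all of them, and $F=R\circ h$ for a rational function $R$.

The function $R$ is nonzero and vanishes at infinity, so it has a finite pole. Every preimage of that pole under $h$ is a pole of $F$, so the pole is at $0$. But then $F$ has a pole of order at least $d$ at $-1$, a contradiction. ∎

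**Proof of Lemma 9.** By (5), $q_j^*=\kappa$ and $T(Q^*)=0$. Hence $T(Q^*+Z)=T'(Q^*)(Z+\beta Z^2)$ with $T'(Q^*)<0$ and $\beta>0$.

Let two firms deviate from $q^*$ by $x$ and $y$. By Lemma 6, the first compares its choices by
$$f(x,y)=-x(x+y)-\beta x(x+y)^2,$$
and the second by $f(y,x)$. With $S=x+x'+y$,
$$f(x,y)-f(x',y)=(x-x')(\beta xx'-S-\beta S^2).$$

Take $a=\varepsilon$ and $a'=-\varepsilon-\beta\varepsilon^2/2$, and put $\Lambda=(a+a')+\beta(a+a')^2$. For small $\varepsilon>0$ we have $\beta aa'<\Lambda<0$. Consider the cycle
$$(0,a')\to(a,a')\to(a,0)\to(a',0)\to(a',a)\to(0,a)\to(0,a').$$
The successive gains in $f$ are $-a\Lambda$, $a'\Lambda$ and $(a-a')(\Lambda-\beta aa')$, followed by the same three again. All are positive. ∎
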